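\documentclass[english,romanappendices]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{bm,amsmath,amsthm,amssymb,cite,enumitem}
\setenumerate{label=(\roman*)}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\newcommand{\T}{\mathsf{T}}

\begin{document}

\title{Finite-Time Uniformly Reweighted Belief Propagation Consensus
and Affine Planes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For distributed likelihood fusion, uniformly reweighted belief
propagation is a linear consensus iteration with one parameter
$\rho>0$. On a tree, with $\rho=1$, it reaches exact consensus in
finite time for all initial data. We find every connected simple graph
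and every $\rho$ with this property. Apart from trees, there are only
the complete bipartite graph $K_{k,k}$ and the incidence graphs of the
affine planes of order $k$, both with $\rho=1/k$. Self-loops add just
two more families. For $0<\rho<1$, we also bound the convergence factor
from below on all connected simple graphs. The bound is positive once
the number of nodes exceeds $(2+\rho)/\rho^{2}$, which for $\rho=1/k$
is the number of points and lines of an affine plane of order $k$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{O}{n} a graph without cycles, belief propagation (BP)
returns exact marginals after finitely many iterations
\cite{pearl,kschischang}. On a graph with cycles it may count the same
evidence many times. This is particularly harmful in distributed
likelihood fusion, where the nodes of a network must multiply their
local likelihoods and every link carries an equality constraint. One
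remedy is to discount the messages, as in tree-reweighted BP
\cite{wainwright} and its uniform version \cite{wymeersch}, which has a
single parameter $\rho$. Lindberg, Hendrickx, and Wymeersch
\cite{lindberg} wrote the uniform version as a linear recursion, called
uniformly reweighted BP consensus (URW-BPC). They explained its
finite-time convergence on trees by showing that all eigenvalues of the
update matrix other than $\pm1$ vanish. They also optimized $\rho$ on
regular graphs, and proposed to make other graphs regular by adding
self-loops. Rebeschini and Tatikonda \cite{rebeschini} obtained
accelerated asymptotic rates from a recursion of the same form with
edge-dependent weights.

The eigenvalue argument of \cite{lindberg} raises a question that, to
our knowledge, has not been considered: \emph{on which graphs with
cycles can the discount cancel the overcounting exactly, so that
URW-BPC again converges in finite time?}

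Established methods for finite-time consensus rely on resources that
URW-BPC does not have. Nodes may combine their past values using
coefficients computed from the network \cite{sundaram}. The weights or
the graph may change between iterations \cite{hendrickx,nguyen}; with
changing weights, as many iterations as the diameter suffice on
distance-regular graphs, though not on all graphs \cite{hendrickx}.
Constant weights suffice on directed de Bruijn graphs \cite{delvenne}.
URW-BPC uses undirected links and the same weight on every link at
every iteration. The closest results for it are those of
\cite{lindberg}, which cover trees and, as a limiting case of the rate
formula for regular graphs, $K_{k,k}$ and the complete graph with one
self-loop per node.

This paper makes three contributions. (i) We show that on the incidence
graph of an affine plane of order $k$, an irregular graph with
$2k^{2}+k$ nodes and maximum degree $k+1$, URW-BPC with $\rho=1/k$
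reaches consensus in four iterations. (ii) We prove that trees,
$K_{k,k}$, and these incidence graphs are the only connected simple
graphs with finite-time consensus for all data, and we extend the
classification to graphs with self-loops. (iii) For $0<\rho<1$, we give
a lower bound on the convergence factor for all connected simple
graphs. It is positive above a network size that cannot be lowered when
$1/\rho$ is a prime power.

Section \ref{sec:problem} states the problem, and Section
\ref{sec:general} turns it into algebraic conditions. The
classification is given in Section \ref{sec:types} and the rate bound
in Section \ref{sec:rate}. Section \ref{sec:discussion} discusses an
example, and Section \ref{sec:conclusion} closes with open problems.
The longer proofs are in the appendices.

\subsection*{Notation}

The identity matrix, the all-one matrix, and the all-one vector are
$\bm I$, $\bm J$, and $\bm1$. For a set of nodes $\mathcal X$, we write
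$\bm1_{\mathcal X}$ for its indicator vector and $\bm X[\mathcal X]$
for the corresponding principal submatrix of $\bm X$. Block diagonal
matrices are written with $\oplus$, and blocks may be empty.
Eigenvalues are counted with algebraic multiplicity.

\section{Problem Formulation}\label{sec:problem}

Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a connected
undirected graph on $N\ge2$ nodes, with at most one edge between two
distinct nodes. As in \cite[Sec.~V-C]{lindberg}, node $n$ may also
carry an integer number $a_n\ge0$ of self-loops. These are not counted
in $\mathcal E$, and they enter the adjacency matrix as $A_{nn}=a_n$.
A node with a self-loop is its own neighbor, and a graph with a
self-loop is not bipartite. The graph is \emph{simple} if all $a_n$
vanish. The degrees $d_n$ are the entries of $\bm A\bm1$, and
$\bm D=\diag(\bm A\bm1)$.

Node $n$ holds the log-likelihood $x_n^{(0)}=\log p(y_n|\theta)$ of its
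observation, and every node wants the sum $\Sigma=\bm1^{\T}\bm x^{(0)}$.
The values of $\theta$ are processed separately, so we regard
$\bm x^{(0)}$ as an arbitrary vector in $\mathbb R^N$. For $\rho>0$,
the URW-BPC iterates are \cite[Sec.~III-B]{lindberg}
\begin{align}
\bm x^{(1)}&=(\bm I+\rho\bm A)\bm x^{(0)},\label{eq:init}\\
\bm x^{(\ell)}&=\rho\bm A\bm x^{(\ell-1)}
 +(\bm I-\rho\bm D)\bm x^{(\ell-2)},\quad\ell\ge2.\label{eq:update}
\end{align}
Ordinary BP is the case $\rho=1$. The update matrix is
\begin{equation}
\bm P_\rho=\begin{bmatrix}\rho\bm A&\bm I-\rho\bm D\\
\bm I&\bm0\end{bmatrix}.
\end{equation}

We say that $(\mathcal G,\rho)$ \emph{terminates} if, for every
$\bm x^{(0)}$, all entries of $\bm x^{(\ell)}$ are equal for all
sufficiently large $\ell$. The agreement must persist, but we assume
nothing about the common value. Our aim is to list the terminating
pairs.

\section{General Conditions for Termination}\label{sec:general}

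We derive a determinant condition and draw two kinds of consequences
from it: counting identities, and sign restrictions.

\subsection{The Determinant Condition}

Summing \eqref{eq:init}--\eqref{eq:update} against powers of $z$ gives
\begin{equation}
\sum_{\ell\ge0}\bm x^{(\ell)}z^\ell
=(1+z)\bm H(z)^{-1}\bm x^{(0)},\label{eq:gen}
\end{equation}
where
\begin{equation}
\bm H(z)=\bm I-z\rho\bm A+z^2(\rho\bm D-\bm I).
\end{equation}
By a Schur complement, $\det\bm H(z)=\det(\bm I-z\bm P_\rho)$. Up to a
change of variables, this is the determinant in Bartholdi's extension
of the Ihara zeta function \cite{bartholdi}. The connection between BP
and graph zeta functions is developed in \cite{watanabe}.

\begin{prop}\label{prop:det}
The following statements are equivalent:
\begin{enumerate}
\item $(\mathcal G,\rho)$ terminates.
\item The sequence $\bm x^{(\ell)}$ is eventually constant for every
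$\bm x^{(0)}$.
\item $\det\bm H(z)$ equals $1-z^2$ if $\mathcal G$ is bipartite, and
$1-z$ otherwise.
\end{enumerate}
If they hold, then $\rho=1/k$, where $k$ is the degree of some node.
If they hold and $\mathcal G$ is simple, then $\mathcal G$ is bipartite.
\end{prop}
\begin{IEEEproof}
Appendix \ref{app:det} gives the proof.
\end{IEEEproof}

\subsection{Trace Identities}

Define the \emph{excess} of node $n$ and the total excess by
\begin{equation}
e_n=d_n-1/\rho,\qquad\sigma=\sum_n e_n.
\end{equation}
The next lemma does not assume termination.

\begin{lem}\label{lem:trace}
For every $\mathcal G$ and $\rho>0$,
\begin{equation}
\tr\bm P_\rho^2=\rho\big(N-(2-\rho)\sigma\big)
+\rho^2\sum_n a_n(a_n-1).\label{eq:tr2}
\end{equation}
If $\mathcal G$ is simple and has $c_4$ cycles of length four, then
\begin{multline}
\tr\bm P_\rho^4-\rho(2-\rho)\tr\bm P_\rho^2\\
=2\rho^2(1-\rho)^2\sum_n e_n^2+8\rho^4c_4.\label{eq:tr4}
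\end{multline}
\end{lem}
\begin{IEEEproof}
Appendix \ref{app:trace} gives the computation.
\end{IEEEproof}

\subsection{Sign Restrictions}

Let $\rho=1/k$. We partition the nodes into four sets. The sets
$\mathcal V_+$ and $\mathcal V_-$ contain the nodes of positive and
negative excess. The set $\mathcal S$ contains the nodes of zero excess
all of whose neighbors lie in $\mathcal V_+$. The set $\mathcal R$
contains the remaining nodes of zero excess. Put
$\tau=\sum_{n\in\mathcal V_+}e_n$ and
\begin{equation}
\bm Z_\pm=(\bm D-k\bm I)[\mathcal V_-]\oplus
\big(\mp\bm A[\mathcal R]\big)\oplus\big(\tau-k|\mathcal S|\big),
\end{equation}
where the last block is a scalar.

\begin{lem}\label{lem:sign}
If $(\mathcal G,1/k)$ terminates, then $\bm Z_+$ has at most one
negative eigenvalue. If in addition $\mathcal G$ has a self-loop, then
$\bm Z_-$ is positive semidefinite.
\end{lem}
\begin{IEEEproof}
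Appendix \ref{app:sign} gives the proof.
\end{IEEEproof}

The proof follows the signs of the eigenvalues of $\bm H(z)$ along the
real axis, a device used for $\rho=1$ in \cite{saade}. We combine it
with a rescaling that separates the three blocks as $z\to\pm\infty$.

\section{Termination on Specific Graph Types}\label{sec:types}

We first exhibit the terminating simple graphs, then show that there
are no others, and finally allow self-loops.

\subsection{Tree Graphs}\label{sec:trees}

On a tree with $\rho=1$, it is classical that $x_n^{(\ell)}$ is the sum
of the data within distance $\ell$ of $n$. This holds for $\ell\le1$ by
\eqref{eq:init}. For $\ell\ge2$, let $m$ be at distance $t$ from $n$.
The number of neighbors of $n$ within distance $\ell-1$ of $m$ is $d_n$
if $t\le\ell-2$, one if $t\in\{\ell-1,\ell\}$, and zero otherwise. The
claim thus follows by induction from \eqref{eq:update}. In particular,
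$\bm x^{(\ell)}=\Sigma\bm1$ once $\ell$ reaches the diameter.

\subsection{Complete Bipartite Graphs and Affine Planes}
\label{sec:planes}

An \emph{affine plane} of order $k\ge2$ is a set of $k^2$ points with a
family of $k$-element subsets, called lines, such that any two points
lie on exactly one line. It has $k^2+k$ lines, some of them disjoint,
and each point lies on $k+1$ lines \cite{dembowski}. Its
\emph{incidence graph} has the points and the lines as nodes, and joins
each line to its points.

\begin{prop}\label{prop:design}
Let $\mathcal G$ be bipartite with classes $\mathcal P$ and
$\mathcal L$, and put $\nu=|\mathcal P|$. Let $\bm B$ be the block of
$\rho\bm A$ with rows in $\mathcal L$ and columns in $\mathcal P$.
Suppose that $\bm B\bm1=\bm1$ and that every off-diagonal entry of
$\bm B^{\T}\bm B$ equals $1/\nu$. Then
$\bm x^{(\ell)}=(\Sigma/\nu)\bm1$ for all $\ell\ge4$.
\end{prop}
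\begin{IEEEproof}
Put $\bm Q=\diag(\bm B^{\T}\bm1)-\bm I$. The rows of
$\bm B^{\T}\bm B-\bm Q$ sum to one, so this matrix is $\bm J/\nu$. Let
$\bm p^{(\ell)}$ and $\bm q^{(\ell)}$ be the parts of $\bm x^{(\ell)}$
on $\mathcal P$ and $\mathcal L$. For $\ell\ge2$, \eqref{eq:update}
reads
\[
\bm q^{(\ell)}=\bm B\bm p^{(\ell-1)},\quad
\bm p^{(\ell)}=\bm B^{\T}\bm q^{(\ell-1)}-\bm Q\bm p^{(\ell-2)}.
\]
Together with \eqref{eq:init}, this gives
\begin{align}
\bm p^{(1)}&=\bm p^{(0)}+\bm B^{\T}\bm q^{(0)},\nonumber\\
\bm p^{(2)}&=\bm J\bm p^{(0)}/\nu+\bm B^{\T}\bm q^{(0)},\label{eq:p2}\\
\bm p^{(\ell)}&=\bm J\bm p^{(\ell-2)}/\nu,\quad\ell\ge3.\nonumber
\end{align}
Both $\bm p^{(1)}$ and $\bm p^{(2)}$ have entry sum $\Sigma$. Hence
$\bm p^{(\ell)}=(\Sigma/\nu)\bm1$ for $\ell\ge3$, and
$\bm q^{(\ell)}=(\Sigma/\nu)\bm1$ for $\ell\ge4$.
\end{IEEEproof}

With $\rho=1/k$, an affine plane of order $k$ satisfies the hypotheses
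for $\nu=k^2$. So does $K_{k,k}$ for $\nu=k$. In the latter case
$\bm B=\bm J/k$, and \eqref{eq:p2} applied to each class shows that
consensus is reached at $\ell=2$.

\subsection{General Simple Graphs}

Our main result is that these examples are the only ones.

\begin{thm}\label{thm:main}
Let $\mathcal G$ be a connected simple graph on $N\ge2$ nodes, and let
$\rho>0$. Then $(\mathcal G,\rho)$ terminates if and only if one of the
following holds:
\begin{enumerate}
\item $\mathcal G$ is a tree and $\rho=1$.
\item $\mathcal G=K_{k,k}$ with $k\ge2$, and $\rho=1/k$.
\item $\mathcal G$ is the incidence graph of an affine plane of order
$k\ge2$, and $\rho=1/k$.
\end{enumerate}
The consensus values are $\Sigma$, $\Sigma/k$, and $\Sigma/k^2$,
respectively. In each case, the worst-case number of iterations equals
the diameter of $\mathcal G$.
\end{thm}
\begin{IEEEproof}
Appendix \ref{app:main} gives the proof.
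\end{IEEEproof}

Affine and projective planes exist for the same orders
\cite{dembowski}, which yields the following.

\begin{cor}
Let $k\ge2$ be an integer. URW-BPC with $\rho=1/k$ terminates on some
connected simple graph other than $K_{k,k}$, with at least two nodes,
if and only if a projective plane of order $k$ exists.
\end{cor}

Such a graph therefore exists whenever $k$ is a prime power. None
exists for $\rho=1/6$ or $\rho=1/10$, since there is no projective
plane of order $6$ \cite{bruck} or $10$ \cite{lam}.

\subsection{Graphs with Self-Loops}

Self-loops need no communication, and they give each node an integer
parameter of its own. Nevertheless, they create very few terminating
pairs.

\begin{thm}\label{thm:loops}
Let $\mathcal G$ be as in Section \ref{sec:problem}, with at least one
self-loop, and let $\rho>0$. Then $(\mathcal G,\rho)$ terminates if and
only if one of the following holds:
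\begin{enumerate}
\item $\mathcal G$ is a tree with a single self-loop added, and
$\rho=1$.
\item $\mathcal G$ is complete with one self-loop at every node, and
$\rho=1/N$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Appendix \ref{app:loops} gives the proof.
\end{IEEEproof}

\section{Limits on the Convergence Rate}\label{sec:rate}

By Theorem \ref{thm:main}, a simple graph that terminates for some
$\rho<1$ has at most
\begin{equation}
N_\rho=(2+\rho)/\rho^2
\end{equation}
nodes; note that $N_{1/k}=2k^2+k$. We now quantify how far larger
graphs are from terminating.

The matrix $\bm P_\rho$ has the eigenvalue $1$, and also $-1$ if
$\mathcal G$ is bipartite (Appendix \ref{app:det}). Remove one copy of
each of these, and let the \emph{convergence factor} $r$ be the largest
modulus of the remaining eigenvalues. When $r<1$, the poles of the
matrix in \eqref{eq:gen} are a simple pole at $1$ and the reciprocals
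of the remaining nonzero eigenvalues. Thus $r$ is the worst-case
asymptotic factor by which the error shrinks per iteration.

\begin{thm}\label{thm:rate}
For every connected simple graph on $N\ge2$ nodes and every
$\rho\in(0,1)$,
\begin{equation}
r^2\ge\frac{\rho(1-\rho)^2}{12}\left(1-\frac{N_\rho}{N}\right).
\label{eq:rate}
\end{equation}
\end{thm}
\begin{IEEEproof}
Appendix \ref{app:rate} gives the proof.
\end{IEEEproof}

\begin{rem}
Let $\rho=1/k$ with $k\ge2$ an integer. If $k$ is a prime power, an
affine plane has $N=N_\rho$ and $r=0$, so the threshold in
\eqref{eq:rate} cannot be lowered. For $N\ge2N_\rho$, the bound gives
$r\ge\sqrt\rho/10$, which is sharp up to the constant. Indeed, there
are arbitrarily large connected simple $(k+1)$-regular graphs whose
adjacency eigenvalues $\mu\ne\pm(k+1)$ satisfy $|\mu|\le2\sqrt k$
\cite{marcus}. On them, the eigenvalues of $\bm P_\rho$ are $\pm1$,
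$\pm\rho$, and the roots of $\lambda^2-\rho\mu\lambda+\rho$ for these
$\mu$. Hence $r=\sqrt\rho$, the value obtained for large regular graphs
in \cite[Sec.~V-B]{lindberg}.
\end{rem}

\section{Example and Discussion}\label{sec:discussion}

\subsection{The Plane of Order Two}

This plane has the points $1,2,3,4$, and its lines are the six pairs of
points. Its incidence graph is $K_4$ with every edge subdivided. Table
\ref{tab:example} follows a unit value placed at the line $12$. Making
this graph regular by adding a self-loop at each line would, by Theorem
\ref{thm:loops}, rule out termination for every $\rho$. An irregular
graph can therefore converge faster than its regularized version.

\begin{table}[t]
\centering
\caption{Exact iterates on the plane of order two, $\rho=1/2$}
\label{tab:example}
\begin{tabular}{c|ccccc}
$\ell$&line $12$&points $1,2$&other lines&points $3,4$&line $34$\\
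\hline
$0$&$1$&$0$&$0$&$0$&$0$\\
$1$&$1$&$1/2$&$0$&$0$&$0$\\
$2$&$1/2$&$1/2$&$1/4$&$0$&$0$\\
$3$&$1/2$&$1/4$&$1/4$&$1/4$&$0$\\
$\ge4$&$1/4$&$1/4$&$1/4$&$1/4$&$1/4$
\end{tabular}
\end{table}

\subsection{The Role of Uniform Weights}

Theorem \ref{thm:main} does not extend to edge-dependent weights.
Replace $\rho\bm A$ by a symmetric weight matrix $\bm\Gamma$ and
$\rho\bm D$ by $\diag(\bm\Gamma\bm1)$, as in \cite{rebeschini}. The
proof of Proposition \ref{prop:design} applies unchanged. Now subdivide
every edge of $K_\nu$, $\nu\ge4$, and give its two halves the weights
$w$ and $1-w$, where $w(1-w)=1/\nu$. The hypotheses of the proposition
hold, so consensus is reached in four iterations. Only for $\nu=4$ are
these weights uniform.

\section{Conclusion}\label{sec:conclusion}

A single reweighting parameter can cancel the effect of cycles exactly.
Among connected simple graphs with cycles, this happens for all data
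only on $K_{k,k}$ and on incidence graphs of affine planes, and
consensus then takes as many iterations as the diameter. For
$0<\rho<1$, the convergence factor on larger simple graphs obeys an
explicit positive lower bound. We leave open which graphs terminate
under some positive edge-dependent weights, and what the best constant
in \eqref{eq:rate} is.

\appendices

\section{Proofs for Section \ref{sec:general}}

\subsection{Proof of Proposition \ref{prop:det}}\label{app:det}

\begin{IEEEproof}
Assume (i), and write $\bm x^{(\ell)}=\alpha_\ell\bm1$ for large $\ell$.
Then \eqref{eq:update} gives, for large $\ell$ and every $n$,
\begin{equation}
\alpha_\ell-\alpha_{\ell-2}
=\rho d_n(\alpha_{\ell-1}-\alpha_{\ell-2}).\label{eq:common}
\end{equation}
If two degrees differ, $\alpha_\ell$ is eventually constant. Suppose
that all degrees equal $d$, and start from a nonzero vector orthogonal
to $\bm1$. The iterates stay orthogonal to $\bm1$, so they eventually
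vanish. If $\rho d\ne1$, running \eqref{eq:update} backwards would give
$\bm x^{(0)}=\bm0$. Hence $\rho d=1$, and \eqref{eq:common} gives
$\alpha_\ell=\alpha_{\ell-1}$ for any data. This proves (ii).
Conversely, a constant solution of \eqref{eq:update} lies in the kernel
of the Laplacian $\bm D-\bm A$, which is spanned by $\bm1$. So (ii)
implies (i).

By \eqref{eq:gen}, statement (ii) holds if and only if
\begin{equation}
\bm F(z)=(1-z^2)\bm H(z)^{-1}
=\frac{1-z^2}{\det\bm H(z)}\adj\bm H(z)
\end{equation}
is a matrix polynomial. Thus (iii) implies (ii). If $\bm F$ is a
polynomial, then $\det\bm H\det\bm F=(1-z^2)^N$. Since
$\bm H(0)=\bm I$, we get $\det\bm H(z)=(1-z)^i(1+z)^j$ for some
$i,j\ge0$. The matrix $\bm H(1)=\rho(\bm D-\bm A)$ has rank $N-1$.
Hence $i\ge1$ and $\adj\bm H(1)\ne\bm0$, and since $\bm F$ has no pole,
$i=1$. The matrix $\bm H(-1)=\rho(\bm D+\bm A)$ has the quadratic form
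\[
\rho\sum_{\{m,n\}\in\mathcal E}(u_m+u_n)^2+2\rho\sum_n a_nu_n^2.
\]
If $\mathcal G$ is bipartite, it has rank $N-1$, and the same argument
gives $j=1$. Otherwise it is invertible and $j=0$. This proves (iii).

Under (iii), the coefficient of $z^{2N}$ in $\det\bm H(z)$ vanishes,
because $N\ge2$. This coefficient is $\prod_n(\rho d_n-1)$, so $1/\rho$
is a degree. The coefficient of $z$ is $-\rho\tr\bm A$. It vanishes for
a simple graph, which excludes $\det\bm H(z)=1-z$.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem:trace}}\label{app:trace}

\begin{IEEEproof}
Put $\bm W=\rho\bm A$ and $\bm E=\rho\bm D-\bm I=\diag(\rho e_n)$. Then
\[
\bm P_\rho^2=\begin{bmatrix}\bm W^2-\bm E&-\bm W\bm E\\
\bm W&-\bm E\end{bmatrix},
\]
and therefore
\begin{align*}
\tr\bm P_\rho^2&=\tr\bm W^2-2\tr\bm E,\\
\tr\bm P_\rho^4&=\tr\bm W^4-4\tr(\bm W^2\bm E)+2\tr\bm E^2.
\end{align*}
Since $\tr\bm A^2=N/\rho+\sigma+\sum_n a_n(a_n-1)$, the first line
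gives \eqref{eq:tr2}. In a simple graph, counting closed walks gives
$(\bm A^2)_{nn}=d_n$ and $\tr\bm A^4=\sum_n(2d_n^2-d_n)+8c_4$. Hence
\[
\tr\bm P_\rho^4=8\rho^4c_4
+\sum_n\big[2(\rho^2d_n-\rho e_n)^2-\rho^4d_n\big].
\]
With $d_n=e_n+1/\rho$, the bracket becomes
\[
\rho^2(2-\rho)\big(1-(2-\rho)e_n\big)+2\rho^2(1-\rho)^2e_n^2.
\]
By \eqref{eq:tr2}, the first terms sum to
$\rho(2-\rho)\tr\bm P_\rho^2$.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem:sign}}\label{app:sign}

\begin{IEEEproof}
For real $\lambda\ne0$, consider the symmetric matrix
\[
\bm M(\lambda)=k\lambda^2\bm H(1/\lambda)
=k\lambda^2\bm I-\lambda\bm A+\bm D-k\bm I.
\]
By Proposition \ref{prop:det}, it is invertible on $(0,1)$, so its
number of negative eigenvalues is constant there. Since
$\bm M(1)=\bm D-\bm A$ has $N-1$ positive eigenvalues, this number is
at most one. If $\mathcal G$ has a self-loop, $\bm M(\lambda)$ is also
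invertible for all $\lambda<0$. It is positive definite as
$\lambda\to-\infty$, and hence for all $\lambda<0$.

Let $\bm u$ and $\bm v$ be supported on $\mathcal V_-$ and
$\mathcal R$, respectively, and put
$\bm w=\lambda^{-1}\bm1_{\mathcal S}+\bm1_{\mathcal V_+}$. A node of
$\mathcal S$ has zero excess and exactly $k$ neighbors, all in
$\mathcal V_+$. Thus, as $\lambda\to0$,
\begin{align*}
\bm u^{\T}\bm M\bm u&=\bm u^{\T}(\bm D-k\bm I)\bm u+O(\lambda),\\
\bm v^{\T}\bm M\bm v&=-\lambda\bm v^{\T}\bm A\bm v+O(\lambda^2),\\
\bm w^{\T}\bm M\bm w&=k|\mathcal S|-2k|\mathcal S|+\tau+O(\lambda).
\end{align*}
The three vectors have disjoint supports, and no edge joins
$\mathcal S$ to $\mathcal V_-\cup\mathcal R$. So the cross terms
$\bm u^{\T}\bm M\bm v$, $\bm u^{\T}\bm M\bm w$, and
$\bm v^{\T}\bm M\bm w$ are $O(\lambda)$.

Evaluate the quadratic form of $\bm M(\lambda)$ at
$\bm u+|\lambda|^{-1/2}\bm v+t\bm w$. The result is a quadratic form in
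$(\bm u,\bm v,t)$ with no more negative eigenvalues than
$\bm M(\lambda)$. By the estimates above, its matrix tends to
$\bm Z_\pm$ as $\lambda\to0^\pm$. The number of negative eigenvalues
cannot increase in the limit, which proves both claims.
\end{IEEEproof}

\section{Proofs for Section \ref{sec:types}}

Both proofs use the following count. For $\rho=1/k$ with $k$ an
integer, the excesses are integers, so $|\mathcal V_+|\le\tau$. If the
scalar block $\tau-k|\mathcal S|$ of $\bm Z_\pm$ is nonnegative, it
follows that
\begin{equation}
kN\le k\big(|\mathcal V_-|+|\mathcal R|\big)+(k+1)\tau.
\label{eq:count}
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{IEEEproof}
Sections \ref{sec:trees} and \ref{sec:planes} prove sufficiency and
give the consensus values. The iteration counts found there do not
exceed the diameter: $K_{k,k}$ has diameter two, and two disjoint lines
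of an affine plane are at distance four. Fewer iterations than the
diameter cannot suffice, because the consensus value depends on every
initial value.

Now suppose that $(\mathcal G,\rho)$ terminates. By Proposition
\ref{prop:det}, $\rho=1/k$ for a positive integer $k$, the graph is
bipartite, and the only nonzero eigenvalues of $\bm P_\rho$ are $1$ and
$-1$, each once. So $\tr\bm P_\rho^2=\tr\bm P_\rho^4=2$, and
\eqref{eq:tr2} gives
\begin{equation}
kN=2k^2+(2k-1)\sigma.\label{eq:first}
\end{equation}
If $k=1$, then $\sigma=2|\mathcal E|-N$, so $|\mathcal E|=N-1$ and
$\mathcal G$ is a tree. Let $k\ge2$. Then \eqref{eq:tr4} gives
\begin{equation}
\sum_n e_n^2+\frac{4c_4}{(k-1)^2}=k^2.\label{eq:second}
\end{equation}
We apply Lemma \ref{lem:sign} in three cases.

\emph{Case 1: $\mathcal V_-\ne\emptyset$.} The first block of $\bm Z_+$
is negative definite. Hence $\mathcal V_-$ is a single node, of degree
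$k-c$ with $1\le c\le k-1$, and the other two blocks are positive
semidefinite. In particular $\bm1^{\T}\bm A[\mathcal R]\bm1\le0$, so
$\mathcal R$ contains no edge. By definition, every node of
$\mathcal R$ has a neighbor outside $\mathcal V_+$. This neighbor is in
neither $\mathcal S$ nor $\mathcal R$, so it is the node of
$\mathcal V_-$. Thus $|\mathcal R|\le k-c$. With $\sigma=\tau-c$,
\eqref{eq:count} and \eqref{eq:first} yield
\[
2k^2+(2k-1)(\tau-c)\le k(1+k-c)+(k+1)\tau.
\]
This rearranges to $(k-2)\tau+(k-1)(k-c)\le0$, which is impossible.

\emph{Case 2: $\mathcal V_-=\emptyset$ and $\mathcal R\ne\emptyset$.}
Now $\sigma=\tau$, and every node of $\mathcal R$ has a neighbor in
$\mathcal R$. So $\bm A[\mathcal R]$ has a positive eigenvalue. By
Lemma \ref{lem:sign} it has exactly one, and \eqref{eq:count} holds.
The subgraph induced by $\mathcal R$ is bipartite, and its positive
eigenvalues are the nonzero singular values of its biadjacency matrix.
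That matrix has rank one, entries in $\{0,1\}$, and no zero row or
column, so all its entries are one. (This is the bipartite case of a
theorem of Smith \cite{smith}.) The subgraph is therefore $K_{i,j}$
with $i,j\le k$. From \eqref{eq:count} and \eqref{eq:first},
\[
(k-2)\tau+k(2k-i-j)\le0,
\]
which forces $i=j=k$. The nodes of $\mathcal R$ then have no further
neighbors, and $\mathcal G=K_{k,k}$ by connectivity.

\emph{Case 3: $\mathcal V_-=\mathcal R=\emptyset$.} Again
$\sigma=\tau\ge|\mathcal V_+|$. Every edge at $\mathcal S$ ends in
$\mathcal V_+$, so
\begin{equation}
k|\mathcal S|\le\sum_{n\in\mathcal V_+}d_n
=k|\mathcal V_+|+\sigma.\label{eq:edges}
\end{equation}
Together with \eqref{eq:first}, this gives
\begin{equation}
2k^2+(2k-1)\sigma\le2k|\mathcal V_+|+\sigma\le(2k+1)\sigma,
\label{eq:chain}
\end{equation}
and so $\sigma\ge k^2$. On the other hand,
$\sigma\le\sum_n e_n^2\le k^2$ by integrality and \eqref{eq:second}.
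Hence $\sigma=k^2$ and $c_4=0$, and equality holds throughout
\eqref{eq:edges} and \eqref{eq:chain}. It follows that
$|\mathcal V_+|=k^2$, that $|\mathcal S|=k^2+k$, and that every edge
joins $\mathcal S$ to $\mathcal V_+$.

Call the nodes of $\mathcal V_+$ points, and call the neighborhoods of
the nodes of $\mathcal S$ lines. Each line has $k$ points. Since
$c_4=0$, no pair of points is covered twice. The number of pairs
covered is thus
\[
(k^2+k)\binom k2=\binom{k^2}2,
\]
so every pair is covered exactly once. Therefore $\mathcal G$ is the
incidence graph of an affine plane of order $k$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:loops}}\label{app:loops}

\begin{IEEEproof}
In case (i), take two copies of $\mathcal G$ with the same data, and
replace the two self-loops by an edge between their nodes. This gives a
tree, and by symmetry its iterates on either copy are those of
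$\mathcal G$. So $(\mathcal G,1)$ terminates. In case (ii),
\eqref{eq:update} reads $\bm x^{(\ell)}=\bm J\bm x^{(\ell-1)}/N$.

Conversely, suppose that $(\mathcal G,\rho)$ terminates. By Proposition
\ref{prop:det}, $\rho=1/k$ and $\tr\bm P_\rho=\tr\bm P_\rho^2=1$. With
\eqref{eq:tr2}, this means that $\sum_n a_n=k$ and
\begin{equation}
kN=k^2+(2k-1)\sigma-\sum_n a_n(a_n-1).\label{eq:loopcount}
\end{equation}
If $k=1$, there is one self-loop and $\sigma=2|\mathcal E|+1-N$. Then
\eqref{eq:loopcount} gives $|\mathcal E|=N-1$, which is case (i).

Let $k\ge2$, and put $m=|\mathcal R|$ and $a=\max_n a_n$. Since
$\bm Z_-$ is positive semidefinite, $\mathcal V_-$ is empty,
$\bm A[\mathcal R]$ is positive semidefinite, and \eqref{eq:count}
holds with $\tau=\sigma\ge0$. Comparing \eqref{eq:count} with
\eqref{eq:loopcount} and dropping $(k-2)\sigma\ge0$, we obtain
\begin{equation}
k(k-m)\le\sum_n a_n(a_n-1)\le k(a-1).\label{eq:loopineq}
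\end{equation}
As $a\le k$, this shows that $m\ge1$.

Every node of $\mathcal R$ has a neighbor in $\mathcal R$, so
$\bm A[\mathcal R]$ has no zero row. Being positive semidefinite, it
has a positive diagonal. Thus at least $m$ nodes carry self-loops,
whence $m\le k$ and $a\le k-m+1$. Equality must then hold in
\eqref{eq:loopineq}, so every node with a self-loop has exactly $k-m+1$
of them. Hence $m(k-m+1)\le k$, that is, $(m-1)(k-m)\le0$.

If $m=1$, the node of $\mathcal R$ has degree $k$ and $k$ self-loops,
contradicting connectivity. So $m=k$, and $\bm A[\mathcal R]$ has unit
diagonal. It has at most one positive eigenvalue by the statement on
$\bm Z_+$, and thus has rank one. Its entries are nonnegative, so
$\bm A[\mathcal R]=\bm J$. The nodes of $\mathcal R$ have no further
neighbors, and connectivity gives case (ii).
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

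\begin{IEEEproof}
Put $s=r^2/\rho$. We may assume that $N>N_\rho$ and $s\le1$, since
\eqref{eq:rate} is immediate otherwise. Then $r<1$, $N>3$, and
$2/\rho<N\le2^{N-1}$.

We first show that $\delta=\min_n|e_n|$ is at most $2s$. Suppose that
$\mathcal G$ is not regular, so that some $|e_n|$ is at least $1/2$.
Comparing $|\det\bm P_\rho|=\prod_n|\rho e_n|$ with the product of the
eigenvalues gives
\[
\frac\rho2(\rho\delta)^{N-1}\le r^{2N-2}=(\rho s)^{N-1}.
\]
Hence $\delta\le(2/\rho)^{1/(N-1)}s\le2s$. If $\mathcal G$ is
$d$-regular, then $\bm A$ has an eigenvalue $\mu$ with $|\mu|<d$,
because $N>2$. The roots of $\lambda^2-\rho\mu\lambda+\rho d-1$ are
eigenvalues of $\bm P_\rho$ different from $\pm1$. Their product has
modulus $\rho\delta$, so $\delta\le s$.

The excesses differ by integers, so each lies within $\delta$ of an
integer. For any real $e$, the number $e-e^2$ is at most the distance
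from $e$ to the integers. Therefore
\begin{equation}
\sigma\le\sum_n e_n^2+2Ns.\label{eq:near}
\end{equation}

Let $b\in\{1,2\}$ be the number of eigenvalues removed in the
definition of $r$. Then $|\tr\bm P_\rho^j-b|\le2Nr^j$ for $j=2,4$. The
left side of \eqref{eq:tr4} is consequently at most
\[
b(1-\rho)^2+2N\rho^2\big(s^2+(2-\rho)s\big)
\le2(1-\rho)^2+6N\rho^2s.
\]
It follows that
\begin{equation}
\sum_n e_n^2\le\frac1{\rho^2}+\frac{3Ns}{(1-\rho)^2}.\label{eq:squares}
\end{equation}
Finally, \eqref{eq:tr2} and $\tr\bm P_\rho^2\le2+2N\rho s$ give
$N\le2/\rho+2Ns+(2-\rho)\sigma$. Inserting \eqref{eq:near} and
\eqref{eq:squares},
\begin{align*}
N&\le\frac2\rho+\frac{2-\rho}{\rho^2}+6Ns+\frac{6Ns}{(1-\rho)^2}\\
&\le N_\rho+\frac{12Ns}{(1-\rho)^2},
\end{align*}
which is \eqref{eq:rate}.
\end{IEEEproof}

\end{document}
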